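\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\bfj}{\mathbf{j}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fNN}{f_{\mathrm{NN}}}
\newcommand{\smin}{s_{\min}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title[SGD with Polynomial Dependence on the Subspace Dimension]{SGD Learns Subspace-Sparse Polynomials at the Leap Rate with Polynomial Dependence on the Subspace Dimension}
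\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how a two-layer neural network learns a fixed-degree polynomial of an unknown $p$-dimensional projection of a $d$-dimensional Gaussian input. Existing guarantees for general targets treat $p$ as a constant. We prove that layerwise one-pass SGD, with repeated redraws of the second layer and small Gaussian perturbations of the first, learns every such polynomial of isotropic leap $k$ to loss $\epsilon$ from
$d^{\max\{1,k-1\}}\,\mathrm{poly}(p,\log d,1/\gamma,1/\epsilon)$
samples, where $1/\gamma$ is a condition number of the target. The width and the number of steps are bounded by the same polynomial factor, and the schedule does not depend on the target. For $k=1$ the logarithm is absent, and the lower bound that Chen and Ge derived from the reflective property is attained for every target. The proof shows that the interaction between neurons can average, orthogonalize and denoise the weights.
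\end{abstract}

\maketitle

\section{Introduction}

A standard model for feature learning is the subspace-sparse polynomial $f^*(x)=h^*(x_V)$. Here $x\sim\calN(0,I_d)$, $x_V$ is its projection onto an unknown subspace $V$ of dimension $p$, and $h^*$ has degree $n$. Kernel methods need on the order of $d^n$ samples for such targets. A trained network is expected to do much better whenever $p\ll d$, by finding $V$ a few directions at a time.

For targets on the hypercube, \cite{Abbe22} showed that the merged-staircase property is necessary and nearly sufficient for mean-field SGD to succeed with $O(d)$ samples. The work \cite{Abbe23} introduced the leap complexity, conjectured that leap $k$ corresponds to $\tilde\Theta(d^{\max\{1,k-1\}})$ samples, and proved the upper bound for a class of nested monomials under layerwise training. The single-index case goes back to \cite{BGJ}. For Gaussian input, Chen and Ge \cite{CG} identified a basis-free obstruction, the reflective property. They also proved convergence under a stronger dynamical condition, for an algorithm that averages $p$ independent runs and then changes the activation function. They left open whether the gap between the two conditions can be closed, and whether the averaging is needed.

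These results are about constant $p$. For instance, the convergence rate in \cite{CG} contains the factor $T^{2sn\binom{n+p}{p}}$, with $T$ small and $s\ge p$. The difficulty is not only in the analysis: on the quadratic chain $z_1+z_1z_2+\dots+z_{p-1}z_p$, that algorithm needs time $p^{\Omega(p)}$ (Appendix~\ref{sec:example}). Already for $p=\log d$ this is superpolynomial in $d$. The question we address is whether gradient training can climb a \emph{long} staircase at polynomial cost.

\medskip
\paragraph{\textbf{Our contribution and related works}}
We show that it can, for every polynomial target and every leap. Theorem~\ref{thm:main} gives a training schedule that learns all targets of isotropic leap $k$ from
\[
d^{\max\{1,k-1\}}\Big(\frac{p\log d}{\gamma_k\,\epsilon}\Big)^{O_n(1)}
\]
samples. Here $\gamma_k$ is the $L^2$ distance from $h^*$ to the polynomials on $V$ whose directions cannot all be reached by leaps of size at most $k$. The exponent of $d$ is the one conjectured in \cite{Abbe23}, and it is unchanged as long as $p/\gamma_k=d^{o(1)}$. The theorem concerns finite networks and finite batches. It uses one activation function, no averaging of runs, and no genericity assumption. For $k=1$ it also shows that the lower bound of \cite{CG} is the exact value of the best attainable loss (Corollary~\ref{cor:exact}).

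Polynomial dependence on $p$ was known for gradient training on structured targets, such as sums of nearly orthogonal ridge functions \cite{Oko} and quadratic networks \cite{BEVW}. It was also known for polynomials with a non-degenerate average Hessian, with $\tilde O(d^2)$ samples \cite{DLS}. In these settings each direction is visible without first learning the others. For fixed $p$, general staircases are studied through subspace recovery in \cite{Dandi} and through a population flow with a nonparametric link in \cite{Bietti}, and \cite{Zhang} obtains near-linear sample complexity for targets without a generative staircase. Algorithms that transform the labels can beat the leap exponent when $p$ is fixed \cite{CM,DLB,DIKZ}, but their guarantees are not polynomial in $p$. We know of no earlier guarantee for gradient training that is polynomial in $p$ on general staircases, even for $k=1$.

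Several ingredients have precedents. Growing a subspace one leap at a time is the scheme of \cite{Dandi,DLB,DIKZ}, and $d^{k-1}$ is the threshold of tensor power iteration \cite{MR}. The observation that linear combinations of neurons are in general position is due to \cite{CG}. Redrawing the last layer is used in practice \cite{RIFLE}. Growth caused by a step above the stability threshold is the catapult effect \cite{catapult}, and the mixing of random reflections was studied in \cite{Porod}. Our potential function uses the determinant-doubling argument familiar from linear bandits \cite{APS}.

\medskip
\paragraph{\textbf{Technical challenges}}
There are three sources of exponential loss. First, the gradient along a new direction is a product of the weights along earlier ones, so it decays along the staircase unless each new direction is brought up to the scale of the old ones. Second, neurons that follow only their own gradients stay close to a curve, on which many polynomials nearly vanish. Third, whatever amplifies a weak direction also amplifies sampling noise, and a polynomial factor per round compounds exponentially. The sufficiency proofs in \cite{Abbe22,Abbe23,CG} treat the interaction between neurons as an error term. We make it the dominant term, and use it against all three problems.

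\medskip
\paragraph{\textbf{Organization}}
Section~\ref{sec:prelim} describes the model. Section~\ref{sec:necessary} gives a quantitative form of the reflective property and the necessary condition. Section~\ref{sec:sufficient} states the algorithm and the main theorem and sketches the proof. Section~\ref{sec:conclude} discusses limitations. Complete proofs are in the appendices.

\section{Preliminaries on Mini-Batch SGD}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\smin$ are the operator norm, the Frobenius norm and the least singular value. The orthogonal projection onto a subspace $U$ is $P_U$.

\medskip
\paragraph{\textbf{Data and network}}
Samples $(x,y)$ satisfy $x\sim\calN(0,I_d)$ and $\bE[y\mid x]=f^*(x)=h^*(x_V)$, with $\dim V=p$ and $\deg h^*\le n$. The network and the loss are
\[
\fNN(x)=b+\sum_{i=1}^N a_i\sigma(w_i^\top x),\qquad \calE=\frac12\,\bE\big[|f^*(x)-\fNN(x)|^2\big].
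\]
The usual factor $1/N$ is absorbed into $a$. The matrix $W\in\bR^{N\times d}$ has rows $w_i$.

\begin{assumption}\label{asp}
We assume the following.
\begin{itemize}
\item[(i)] $\bE[y^4]\le1$.
\item[(ii)] $\sigma\in C^{n+1}(\bR)$, and $|\sigma^{(l)}(\zeta)|\le K_\sigma e^{K_\sigma|\zeta|}$ for $0\le l\le n+1$.
\item[(iii)] $\sigma(0)=0$, $\sigma'(0)=1$, and $\sigma^{(l)}(0)\ne0$ for $2\le l\le n$.
\end{itemize}
\end{assumption}

The values $\sigma(0)=0$ and $\sigma'(0)=1$ are normalizations that do not change the class of networks. Up to them, the assumption covers $e^\zeta$, the activation $(1+\zeta)^n$ of \cite{CG}, and almost every shift of the sigmoid or the softplus. Condition (i) gives $\|f^*\|_{L^2}\le1$ and $\|\nabla f^*\|_{L^2}\le\sqrt n$.

\medskip
\paragraph{\textbf{SGD steps}}
Let $\hat\bE$ denote the average over a fresh batch of $B$ samples. A second-layer step and a first-layer step with rate $\eta$ are
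\[
a\leftarrow a+\eta\,\hat\bE\big[(y-\fNN(x))\sigma(Wx)\big],\qquad
w_i\leftarrow w_i+\eta a_i\,\hat\bE\big[(y-\fNN(x))\sigma'(w_i^\top x)x\big].
\]
A step on $b$ is defined in the same way. When $b=0$, Gaussian integration by parts shows that the expected first-layer step is
\begin{equation}\label{eq:stein}
W\leftarrow(I-\eta\Theta)W+\eta\,\mathrm{diag}(a)\,G(W).
\end{equation}
Here $G(W)$ has rows $G(w_i)$, and
\begin{align*}
G(w)&=\bE\big[\nabla f^*(x)\,\sigma'(w^\top x)\big]\in V,\\
\Theta_{ij}&=a_ia_j\,\bE\big[\sigma'(w_i^\top x)\sigma'(w_j^\top x)\big]-\mathbf 1_{i=j}\,a_i\,\bE\big[(f^*-\fNN)(x)\,\sigma''(w_i^\top x)\big].
\end{align*}
Thus only $G$ supplies new directions. The rest of the step multiplies $W$ on the left.

\section{Necessary Condition and the Leap Margin}\label{sec:necessary}

Let $S\subset V$ be a subspace, and split $z\sim\calN(0,I_V)$ as $z=z_S+z_S^\perp$.

\begin{definition}[Defect and margin]
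The $k$-defect $\fd_k(S)$ is the $L^2$ norm of the part of $h^*$ whose Hermite degree in $z_S$ lies in $\{1,\dots,k\}$. The $k$-margin of $h^*$ is $\gamma_k=\min_{S\neq\{0\}}\fd_k(S)$. We also set
\[
\calE_S=\frac12\,\bE\Big[\big|h^*(z)-\bE[h^*(z)\mid z_S^\perp]\big|^2\Big],\qquad
\calE_k^*(\gamma)=\max\{\calE_S:\fd_k(S)\le\gamma\}.
\]
\end{definition}

We have $\fd_1(S)=\|\bE[h^*(z)z_S\mid z_S^\perp]\|_{L^2}$. So $\fd_1(S)=0$ is the activation-independent reflective property of \cite[(3.2)]{CG}.

Suppose that $h^*$ depends on every direction of $V$. Then $\gamma_k>0$ exactly when the isotropic leap of \cite{Abbe23} is at most $k$. Indeed, ordering the Hermite monomials with leaps of size at most $k$ gets stuck in some basis exactly when the unreached coordinates span an $S\ne\{0\}$ with $\fd_k(S)=0$.

By orthogonality, $\gamma_k$ is the $L^2$ distance from $h^*$ to the polynomials on $V$ with zero $k$-margin. Thus $1/\gamma_k$ is a condition number in the sense of \cite{Demmel}. Clearly $\calE_k^*(\gamma)=0$ for $\gamma<\gamma_k$. By compactness of the Grassmannians, $\calE_k^*(\gamma)\to\calE_k^*(0)$ as $\gamma\to0$.

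Theorem 3.4 of \cite{CG} shows that the mean-field flow cannot go below $\calE_1^*(0)$ in dimension-free time. The same obstruction applies to the operations used here. A \emph{dimension-free schedule} has a fixed width, starts from $(a,b,W)=0$, and applies a fixed finite list of operations of the following kinds:
\begin{itemize}
\item an SGD step with a fixed rate and a batch of size at least $d$;
\item a redraw of $a$ from a fixed compactly supported law;
\item the addition of fixed multiples of independent $\calN(0,I_d/d)$ vectors to some of the $w_i$.
\end{itemize}

\begin{proposition}\label{prop:necessary}
Suppose that Assumption~\ref{asp} holds. Fix $h^*$, a dimension-free schedule and $\epsilon>0$. Then the final loss is at least $\calE_1^*(0)-\epsilon$ with probability tending to one as $d\to\infty$.
\end{proposition}

The proof adapts the argument of \cite{CG} and is given in Appendix~\ref{sec:pf-necessary}.

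\section{Sufficient Condition with Polynomial Complexity}\label{sec:sufficient}

\subsection{Training Procedure and Guarantee}

The schedule depends only on $n$, $d$, the leap $k\in\{1,\dots,n\}$, and one large integer $M$. Let $c_1\ll c_2\ll c_3$ be integers, chosen in this order and depending only on $n$. Set
\begin{gather*}
R=M^3,\qquad m=2M^{c_1},\qquad N=M^{c_2},\qquad \delta=M^{-2c_3},\qquad \lambda=M^{-2n-4},\\
D=d^{\max\{0,k-2\}/2},\qquad \omega_0=\lambda/2\ \text{ if }k=1,\qquad \omega_0=1/d\ \text{ if }k\ge2,\\
\nu=\delta^{n+2}/D,\qquad \Gamma=D\delta^{-n-5},\qquad \kappa=\delta^{4n+10}/\Gamma,\qquad \alpha=\omega_0^{-1/2}/\kappa,\\
J=\lceil MN\log\Gamma\rceil,\qquad B=\lceil d\,\kappa^{-2}\delta^{-2n-6}\rceil.
\end{gather*}
The basic unit is one pass of layerwise training, which we call $\mathrm{Epoch}(t,\beta)$:
\begin{quote}
Draw $\xi$ uniformly from the unit sphere of $\bR^N$ and set $a=\alpha\xi$. Take $t$ second-layer steps with rate $1$, and then one first-layer step with rate $\beta/\alpha^2$.
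\end{quote}

\begin{algorithm}[ht]
\caption{Training schedule}\label{alg}
\begin{algorithmic}[1]
\State Set $W=0$, $a=0$ and $b=0$.
\For{$R$ rounds}
\State \emph{Probe.} Set $a$ to the indicator vector of a uniformly random set $I$ of $m$ neurons. Take one first-layer step with rate $\delta^2$. For $i\in I$, add $\delta^2\nu\chi_i$ to $w_i$, with independent $\chi_i\sim\calN(0,I_d/d)$.
\State \emph{Amplify.} Run $\mathrm{Epoch}(\delta^{-2},2+1/M)$ $J$ times.
\State \emph{Clean.} Run $\mathrm{Epoch}(\delta^{-5/2},1)$ $J$ times.
\State \emph{Mix.} Run $\mathrm{Epoch}(0,2)$ $J$ times.
\EndFor
\State Set $a=0$ and take $\delta^{-2n-4}$ steps on $(a,b)$ with rate $1/2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{asp} holds. There are constants $c=c(n)$ and $M_0=M_0(n,\sigma)$ with the following property. Let $M\ge\max\{M_0,p\}$ and $d\ge M^c$, and let $M\ge\log d$ if $k\ge2$. Then Algorithm~\ref{alg} uses at most $M^c$ neurons, $M^c$ steps and $d^{\max\{1,k-1\}}M^c$ samples, and with probability at least $1-1/M$ its output satisfies
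\[
\calE\le\calE_k^*(1/M)+1/M.
\]
\end{theorem}

If $d<M^c$, one can pad the input with independent Gaussian coordinates, so this condition costs only a polynomial factor. Taking $M>\max\{1/\gamma_k,1/\epsilon\}$ gives the result announced in the introduction.

\begin{corollary}\label{cor:leap}
Every target with $\gamma_k>0$ is learned to loss $\epsilon$, with probability at least $1-\epsilon$, from $d^{\max\{1,k-1\}}\,\mathrm{poly}(p,\log d,1/\gamma_k,1/\epsilon)$ samples. The width and the number of steps are $\mathrm{poly}(p,\log d,1/\gamma_k,1/\epsilon)$. For $k=1$ there is no dependence on $\log d$.
\end{corollary}

For $k=1$ and fixed $M$, Algorithm~\ref{alg} is a dimension-free schedule. Together with Proposition~\ref{prop:necessary}, this leaves no gap between the necessary and the sufficient condition.

\begin{corollary}\label{cor:exact}
For a fixed $h^*$, the infimum of the losses that dimension-free schedules attain with $O(d)$ samples and probability at least $9/10$, as $d\to\infty$, equals $\calE_1^*(0)$.
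\end{corollary}

\subsection{Proof Sketch for Theorem~\ref{thm:main}}

The matrix $W$ always has size about $\delta$, and in an epoch the second layer is large. The interaction therefore dominates \eqref{eq:stein}, and $\mathrm{Epoch}(t,\beta)$ acts approximately as
\begin{equation}\label{eq:ideal}
W\leftarrow(I-\beta vv^\top)W,\qquad v=(I-WW^\top)^t\xi.
\end{equation}
Training the second layer removes from $\xi$ the singular directions of $W$ with singular value well above $t^{-1/2}$. The three phases use this in different ways.
\begin{itemize}
\item For $\beta>2$ the step overshoots. Small singular values grow exponentially, and their growth slows down at about $t^{-1/2}=\delta$. This brings new directions up to the scale of the old ones.
\item For $\beta=1$ the step contracts. The larger value of $t$ protects the directions of size $\delta$, so only the amplified noise is erased.
\item For $\beta=2$ and $t=0$ the step is a random reflection. After many of them, each neuron is a random linear combination of all neurons. This replaces the averaging step of \cite{CG}.
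\end{itemize}

For $k\ge2$ we must follow overlaps with $V$ as small as $d^{-1/2}$. We therefore measure errors in a weighted norm. Let
\[
\Lambda=P_{V^\perp}+\omega_0^{-1/2}P_V,\qquad \|Z\|_\Lambda=\|Z\Lambda\|_F,
\]
and call $|\Lambda(u-u')|$ the $\Lambda$-distance between $u,u'\in\bR^d$. Put $\mu=M^{-5}$, $q=mR$ and $\theta=\mu\delta/q$. We say that $W$ \emph{carries} a subspace $U\subset\bR^d$ if
\begin{equation}\label{eq:carry}
W=YQ+Z,\qquad \smin(Y)\ge\theta,\qquad \|Z\|_\Lambda\le\kappa\delta^{-1/2},
\end{equation}
where the rows of $Q$ are an orthonormal basis of $U$. We do not require $U$ to be close to $V$. It suffices that its dimension grows slowly.

A \emph{stage} runs from the end of one cleaning phase to the end of the next. The first stage starts from $W=0$ and has no mixing phase. The \emph{probe space} of a stage is
\[
\calG=\mathrm{span}\{G(w_i)+\nu\chi_i:i\in I\},
\]
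with the $w_i$ taken just before the probe. The next two propositions use the conventions of Appendix~\ref{sec:conventions}.

\begin{proposition}\label{prop:stage}
Suppose that $W$ carries $U$ at the start of a stage, with $\dim U\le q-m$. With probability at least $1-C\mu$, at the end of the stage $W$ carries a subspace $U'$ of dimension $\dim U+m$, and every $u\in U+\calG$ is within $\Lambda$-distance $\delta^5|u|$ of $U'$.
\end{proposition}

\begin{proposition}\label{prop:probe}
Suppose that $W$ carries $U$ at the start of a stage other than the first. With probability at least $1-C\mu$, for all $0\le l\le n-1$ and all $u_1,\dots,u_l\in U$, the vector
$\bE[\partial_{u_1}\cdots\partial_{u_l}\nabla f^*(x)]$
is within $\Lambda$-distance $\nu\delta^{-n}\prod_j|u_j|$ of $\calG$.
\end{proposition}

By Proposition~\ref{prop:stage}, errors add up over the stages instead of multiplying. To measure progress, we keep a positive definite matrix $\Pi$ on $V$ that records how well $U$ covers each direction. If the span of its small eigenvectors has $k$-defect above $1/M$, then Proposition~\ref{prop:probe} provides a vector that doubles $\det\Pi$. This can happen only $O(p\log(R/\omega_0))$ times. After that, the last mixing phase puts the neurons in general position in $U$, and fitting the second layer is a convex problem.

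\section{Conclusion and Discussions}\label{sec:conclude}

We have shown that a two-layer network can be trained to learn every subspace-sparse polynomial at the conjectured leap rate, at a cost polynomial in the subspace dimension and the condition number.

The result has limitations. The schedule is designed for the proof: it redraws the second layer many times at a large scale, and it uses steps at and above the stability threshold. These steps lie outside the mean-field regime. So the theorem says nothing about joint training with constant learning rates, nor about simply deleting the averaging step from the algorithm of \cite{CG}. The exponent $c(n)$ is large, and we have not tried to optimize it. The margin of a particular family has to be estimated separately, as in Appendix~\ref{sec:example}. Finally, for $k\ge3$ the known lower bound for correlational algorithms is $d^{k/2}$ \cite{Abbe23}, and we do not know whether a schedule of this kind can reach it.

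\appendix

\section{Proofs for Section~\ref{sec:necessary}}\label{sec:pf-necessary}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Choose $S$ with $\fd_1(S)=0$ and $\calE_S=\calE_1^*(0)$. We show by induction over the operations that $|a|+|b|+\|W\|_F$ is bounded in probability, uniformly in $d$, and that $\|WP_S\|_F\to0$ in probability. Redraws and Gaussian perturbations preserve both properties.

Consider an SGD step from parameters of norm at most $K$. By H\"older's inequality and the bound $|\bE[\phi(x)x]|\le\|\phi\|_{L^2}$, the population gradient is bounded and Lipschitz there, with a constant $C_K$ independent of $d$. The batch error has second moment at most $C_Kd/B$. Its first-layer component in $S$ has second moment at most $C_Kp/B\to0$.

If $WP_S=0$, then $\fNN$ and $\sigma'(w_i^\top x)$ do not depend on $x_S$. Together with $\fd_1(S)=0$, this gives $\bE[(f^*-\fNN)\sigma'(w_i^\top x)x_S]=0$. In general this expectation therefore has norm at most $C_K\|WP_S\|_F$, which completes the induction.

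Finally, $\fNN$ is within $C_K\|WP_S\|_F$ in $L^2$ of a function that does not depend on $x_S$. Every such function has loss at least $\calE_S$.
\end{proof}

\section{Proofs for Section~\ref{sec:sufficient}}

\subsection{Conventions and the Effect of One Epoch}\label{sec:conventions}

Constants $C$ depend only on $n$ and $\sigma$. We write $X\lesssim Y$ if $X\le M^{c'}Y$, where $c'$ may depend on $n,c_1,c_2$ but \emph{not} on $c_3$. Only finitely many such exponents occur. We choose $c_3$ so that every hidden factor is at most $\delta^{-1/100}$, and then take $M_0$ large. We may assume that $d\ge N$ and $\omega_0\ge1/d$. Since $M\ge\log d$ whenever $D>1$,
\begin{equation}\label{eq:Gamma}
\log\Gamma\le nM,\qquad \Gamma^{1/M}\le C,\qquad N\log N\le J\le CM^2N.
\end{equation}
The number of steps is thus $\lesssim\delta^{-2n-4}$, and $B=\lceil dD^2\delta^{-12n-36}\rceil$. This proves the resource bounds in Theorem~\ref{thm:main}.

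Suppose that $\|W\|_F\le1$. By H\"older's inequality, a single-sample gradient in $(a,b)$ has second moment at most $C(1+|a|+|b|)^2$. For $b=0$, a single-sample gradient in $W$ has second moment at most $C(p+1)d\,|a|^2(1+|a|)^2$ in the norm $\|\cdot\|_\Lambda$, because $\mathrm{tr}\,\Lambda^2\le(p+1)d$. By Chebyshev's inequality, the two batch errors are at most
\begin{equation}\label{eq:noise}
\kappa(1+|a|+|b|)\qquad\text{and}\qquad\kappa|a|(1+|a|),
\end{equation}
except with probability $\lesssim\delta^{2n+6}$ per step.

Let $X\in\bR^{m\times d}$ have the rows $\chi_i$ of one probe. For a fixed orthogonal projection $P$ of corank at most $q+p$,
\[
\bE\|XPX^\top-I_m\|_F^2\le\frac{m(q+p)^2}{d^2}+\frac{m(m+1)}{d}.
\]
Also $\bE\|X\|_\Lambda^2\le m(p+1)$. So for large $c_2$, with probability at least $1-\mu$,
\begin{equation}\label{eq:X}
\|X\|\le2,\qquad \smin(XP)\ge1/2,\qquad \|X\|_\Lambda\lesssim1.
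\end{equation}

From now on we study a modified process. In it, a batch gradient that violates \eqref{eq:noise} is replaced by the population gradient, and $X$ is replaced by $0$ if $\|X\|>2$. The next lemma shows that $\|W\|_F\le1$ throughout. Hence the modified process agrees with Algorithm~\ref{alg} except with probability $2M^{-2}$.

\begin{lemma}\label{lem:epoch}
At all times $\|W\|_F\le s:=5\delta R(3J+1)\lesssim\delta$. With $v$ as in \eqref{eq:ideal}, each epoch maps $W$ to $LW+\Xi$, where
\[
L=I-\beta vv^\top+\Delta,\qquad \|\Delta\|\le\delta^{1/3},\qquad \|\Xi\|_\Lambda\le M\kappa.
\]
Each probe maps $W$ to $(I-\delta^2\Theta)W+\delta^2E_I\hat G+\Xi$, where $\|\Theta\|\le Cm$ and $\|\Xi\|_\Lambda\le\kappa$. Here $\hat G$ has rows $G(w_i)+\nu\chi_i$ for $i\in I$, and $E_I\in\bR^{N\times m}$ is the coordinate inclusion.
\end{lemma}

\begin{proof}
Assume inductively that $\|W\|_F\le s$. Then $\sigma(Wx)=Wx+O(s^2)$ in $L^2$. So the matrix $K=\bE[\sigma(Wx)\sigma(Wx)^\top]$ satisfies $\|K-WW^\top\|\le Cs^3$. Similarly,
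\[
|G(w_i)|\le C,\qquad \|\Theta-aa^\top\|\le C(|a|^2s+|a|).
\]
The formula for a probe now follows from \eqref{eq:stein} and \eqref{eq:noise}.

In an epoch, put $\bar a=a/\alpha$. While $|\bar a|\le2$, a second-layer step maps $\bar a$ to $(I-K)\bar a+O(\kappa)$. The matrix $I-WW^\top$ is a contraction. So after $t\le\delta^{-5/2}$ steps,
\[
|\bar a-v|\le Ct(s^3+\kappa)\lesssim\delta^{1/2}.
\]
It follows that $\|\beta\alpha^{-2}\Theta-\beta vv^\top\|\lesssim\delta^{1/2}$. The term containing $G$ in \eqref{eq:stein} has $\Lambda$-norm at most $C\omega_0^{-1/2}/\alpha=C\kappa$. The batch error contributes at most $C\kappa$ as well.

It remains to bound the norm. We have $|v|\le1$, and for $t\ge1$,
\begin{equation}\label{eq:filter}
|W^\top v|\le\max_{0\le\zeta\le1}\sqrt\zeta\,(1-\zeta)^t\le t^{-1/2}.
\end{equation}
For $\beta\le2$ the matrix $I-\beta vv^\top$ is a contraction. In an amplifying epoch it moves $W$ by at most $3\delta$, by \eqref{eq:filter}. The remaining terms of an epoch or a probe move $W$ by at most $\delta$. There are $R(3J+1)$ epochs and probes in total.
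\end{proof}

We will often use the following consequence of $\bE[\xi\xi^\top]=I/N$ and Bernoulli's inequality. Conditionally on the past, for every $\phi\in\bR^N$,
\begin{equation}\label{eq:second}
\frac{|\phi|^2-2t|W^\top\phi|^2}{N}\le\bE\big[(v^\top\phi)^2\big]\le\frac{|\phi|^2}{N}.
\end{equation}

\subsection{From Random Reflections to General Position}

Suppose that \eqref{eq:carry} holds before a mixing phase. By Lemma~\ref{lem:epoch}, after this phase
\begin{equation}\label{eq:mixed}
W=\tilde OYQ+Z_1,\qquad \|\tilde O-O\|\lesssim\delta^{1/3},\qquad \|Z_1\|_\Lambda\le3\kappa\delta^{-1/2},
\end{equation}
where $O$ is a product of $J$ independent reflections $I-2\xi\xi^\top$.

\begin{lemma}\label{lem:mix}
There is $c_0=c_0(n)$ such that the following holds whenever $m'\ge(2r/\mu)^{c_0}$ and $N\ge(m')^{c_0}$. Let $F\in\bR^{N\times r}$ be fixed, with orthonormal columns, and let $\zeta_i\in\bR^r$ be the rows of $OF$. Let $I$ be an independent uniformly random set of $m'$ indices. With probability at least $1-\mu$, the matrix of monomials $(\zeta_i^{\bfj})_{i\in I,\,|\bfj|\le n}$ has full column rank and least singular value at least $N^{-n}$.
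\end{lemma}

\begin{proof}
Let $P=FF^\top$. For a unit vector $u$ and $u'=(I-2\xi\xi^\top)u$, the second and fourth moments of $\xi$ give
\[
\bE|Pu'|^2=\Big(1-\frac4{N+2}\Big)|Pu|^2+\frac{4r}{N(N+2)}.
\]
Since $J\ge N\log N$, we get $\bE\|POF\|_F^2\le2r^2/N$.

Let $\Psi\in\bR^{N\times r}$ be standard Gaussian. Let $A$ be either $(I-P)OF$ or $(I-P)\Psi/\sqrt N$. In both cases the law of $A$ is invariant under the orthogonal group of $\ker P$. For the first choice, this is because the law of $O$ is invariant under conjugation. Hence $A$ has the law of $\hat F(A^\top A)^{1/2}$, where $\hat F$ is a uniform $r$-frame in $\ker P$, independent of $A^\top A$. In both cases,
\[
\bE\|(A^\top A)^{1/2}-I\|_F^2\le\bE\|A^\top A-I\|_F^2\le3r^2/N.
\]
Using the same $\hat F$ for both, we obtain a coupling with $\bE\|\sqrt N\,OF-\Psi\|_F^2\le Cr^2$. The expected squared error on the rows in $I$ is therefore at most $Cr^2m'/N$.

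Let $\mathcal H(\cdot)$ be the vector of the $n_r\le(r+1)^n$ orthonormal Hermite polynomials of degree at most $n$ on $\bR^r$. Hypercontractivity gives
\[
\bE\Big\|\frac1{m'}\sum_{i\in I}\mathcal H(\Psi_i)\mathcal H(\Psi_i)^\top-I\Big\|_F^2\le\frac{9^nn_r^2}{m'}.
\]
By Markov's inequality, for large $c_0$ the following three statements hold together with probability at least $1-\mu$. This empirical matrix is at least $I/2$. All rows in $I$ satisfy $|\Psi_i|\le m'$. The squared coupling error on these rows is at most $Cr^2m'/(N\mu)$.

On the ball of radius $m'+1$, the map $\mathcal H$ has Lipschitz constant at most $C\sqrt{n_r}\,(m')^n$. So for large $c_0$, the matrix with rows $\mathcal H(\sqrt N\zeta_i)$, $i\in I$, has least singular value at least $1$. The monomial coefficients of a polynomial of degree at most $n$ have norm at most $C\sqrt{n_r}$ times its Gaussian $L^2$ norm. The monomial matrix therefore has least singular value at least $N^{-n/2}/(C\sqrt{n_r})\ge N^{-n}$.
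\end{proof}

We choose $c_1$ and $c_2$ so that the lemma applies with $(r,m')=(p,m)$, and also with $r=q$ and some $m'$. We use it in the dual form: any prescribed values of the sums $\sum_{i\in I}\phi_i\zeta_i^{\bfj}$ are attained by weights $\phi$ whose norm is $\lesssim$ the norm of those values. This remains true if the entries of the monomial matrix are perturbed by $\lesssim\delta^{1/3}$.

\begin{proof}[Proof of Proposition~\ref{prop:probe}]
For $1\le j\le n$, let $\sigma_j(w)=\bE[\sigma^{(j)}(w^\top x)]=\sigma^{(j)}(0)+O(|w|)$. The Hermite expansion of $\nabla f^*$ gives the exact formula
\begin{equation}\label{eq:G}
G(w)=\sum_{j=0}^{n-1}\frac{\sigma_{j+1}(w)}{j!}\,\bE\big[\partial_{P_Vw}^{\,j}\nabla f^*(x)\big].
\end{equation}
Write $YQP_V=FH$, where $F\in\bR^{N\times p}$ has orthonormal columns. Let $\zeta_i$ be the rows of $\tilde OF$. By \eqref{eq:mixed}, $P_Vw_i-H^\top\zeta_i$ is the $i$-th row of $Z_1P_V$. Since $\smin(Y)\ge\theta$, each $u_j\in U$ satisfies $P_Vu_j=H^\top\tilde u_j$ for some $\tilde u_j$ with $|\tilde u_j|\le|u_j|/\theta$.

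The matrix with entries $\zeta_i^{\bfj}\,\sigma_{|\bfj|+1}(w_i)/\sigma^{(|\bfj|+1)}(0)$, for $i\in I$ and $|\bfj|\le n-1$, is within $\lesssim\delta^{1/3}$ of the corresponding columns of the matrix in Lemma~\ref{lem:mix}. On the event of that lemma, there is therefore $\phi\in\bR^I$ with $|\phi|\lesssim\delta^{-l}\prod_j|u_j|$ such that, for $0\le j\le n-1$,
\[
\sum_{i\in I}\phi_i\frac{\sigma_{j+1}(w_i)}{j!}\,\zeta_i^{\otimes j}=\mathbf 1_{j=l}\,\mathrm{Sym}(\tilde u_1\otimes\dots\otimes\tilde u_l).
\]
By \eqref{eq:G}, $\sum_i\phi_iG(w_i)$ equals $\bE[\partial_{u_1}\cdots\partial_{u_l}\nabla f^*]$ plus a vector in $V$ of norm $\lesssim|\phi|\,\|Z_1P_V\|_F$. This vector has $\Lambda$-norm $\lesssim|\phi|\,\|Z_1\|_\Lambda\le\nu|\phi|$. By \eqref{eq:X}, the vector $\nu\sum_i\phi_i\chi_i$ also has $\Lambda$-norm $\lesssim\nu|\phi|$. Since $l\le n-1$, the claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stage}}

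Let $r=\dim U$. Just before the probe we have $W=Y_1Q+Z_1$, with $Y_1=\tilde OY$ and $\smin(Y_1)\ge\theta/2$. In the first stage $r=0$ and $Z_1=0$.

\medskip
\paragraph{\textbf{Probing}}
By Lemma~\ref{lem:epoch}, after the probe $W=A+Z$, where $\|Z\|_\Lambda\le\kappa/\delta$ and
\[
A=\begin{pmatrix}(I-\delta^2\Theta)Y_1&\delta^2E_I\end{pmatrix}\begin{pmatrix}Q\\ \hat G\end{pmatrix}.
\]
Let $P_1$ be the projection onto the column space of $Y_1$. Since $\bE\|P_1E_I\|_F^2=mr/N$, we have $\|P_1E_I\|\le1/2$ with probability at least $1-\mu$. The first factor then has least singular value at least $\delta^2/2$.

For the second factor, apply \eqref{eq:X} with $P=P_{(U+V)^\perp}$. Note that $QP=0$ and $\hat GP=\nu XP$. If $|Q^\top\phi+\hat G^\top\phi'|\le1$, then $|\phi'|\le2/\nu$, and so $|\phi|\le1+\|\hat G\|\,|\phi'|\lesssim1/\nu$. Thus the second factor has full row rank and least singular value $\gtrsim\nu$.

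We can therefore write $A=YQ_0$, where the rows of $Q_0$ are an orthonormal basis of $U+\calG$, a space of dimension $r+m$. The pseudoinverse of the new $Y$ satisfies $\|Y^\dagger\|_F\lesssim\delta^{-2}\nu^{-1}=\delta\Gamma$. In particular $\|Y^\dagger\|_F\le\Gamma$.

\medskip
\paragraph{\textbf{Amplifying}}
We keep $W=YQ_0+Z$ by updating $Y\leftarrow LY$ and $Z\leftarrow LZ+\Xi$ in each epoch. For $\beta=2+1/M$,
\[
(I-\beta vv^\top)^2\preceq I+(2/M+1/M^2)\,vv^\top.
\]
Let $\rho_j$ be the $L^2$ norm of the random variable $\|Z\|_\Lambda$ after $j$ epochs. By \eqref{eq:second},
\[
\rho_{j+1}\le\Big(1+\frac{1+1/M}{MN}\Big)\rho_j+M\kappa.
\]
By \eqref{eq:Gamma}, $\rho_j\le C\Gamma(\kappa/\delta+JM\kappa)\le\delta^9$ for all $j\le J$. Markov's inequality and a union bound show that $\|Z\|_\Lambda\le\delta^8$ throughout the phase, with probability at least $1-\mu$.

As long as this bound holds, $|v|^2\ge(1-|P_2\xi|^2)(1-2\delta^{14})$, where $P_2$ is the projection onto the top $q$ eigenvectors of $WW^\top$. Also $\bE|P_2\xi|^4\le3q^2/N^2$. So, except with a further probability $CJM^4q^2/N^2\le\mu$, every epoch of the phase satisfies
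\begin{equation}\label{eq:long}
|v|^2\ge1-1/M^2.
\end{equation}
Under \eqref{eq:long}, the eigenvalue of $I-\beta vv^\top$ along $v$ has modulus at least $1+1/M-3/M^2$. Hence for every $\phi\in\bR^N$,
\begin{equation}\label{eq:inverse}
|L^{-\top}\phi|^2\le(1+5\delta^{1/3})\Big(|\phi|^2-\Big(\frac2M-\frac9{M^2}\Big)(v^\top\phi)^2\Big).
\end{equation}

We now follow a left inverse of $Y$. Start from $\Phi=(Y^\dagger)^\top$ and update $\Phi\leftarrow L^{-\top}\Phi$, so that $\Phi^\top Y=I$ always holds. While \eqref{eq:long} holds, we have $\|\Phi\|_F\le2\Gamma$. The matrix $\Phi^\top Z$ changes only through $\Xi$, so
\[
\|\Phi^\top Z\|_F\le\Gamma\kappa/\delta+2\Gamma JM\kappa\le1.
\]
Thus $\|W^\top\Phi\|_F^2=\|Q_0+\Phi^\top Z\|_F^2\le4q$.

Let $\psi_j$ be the expectation of $\|\Phi\|_F^2$ after $j$ epochs, restricted to the event that \eqref{eq:long} held in all of them. The right side of \eqref{eq:inverse} is nonnegative for every $v$. So \eqref{eq:second} gives
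\[
\psi_{j+1}\le(1-\tau)\psi_j+9\tau q\delta^{-2},\qquad \tau=\frac{2-10/M}{MN}.
\]
By \eqref{eq:Gamma}, $\psi_J\le\Gamma^{10/M}+9q\delta^{-2}\le10q\delta^{-2}$. By Markov's inequality, except with a further probability $\mu$, at the end of the phase
\[
\smin(Y)\ge1/\|\Phi\|_F\ge\delta\sqrt{\mu/(10q)}\ge4\theta.
\]

\medskip
\paragraph{\textbf{Cleaning}}
We start from $Q=Q_0$ and again update $Y\leftarrow LY$ and $Z\leftarrow LZ+\Xi$. In addition, at the start of the phase and after each epoch, we replace $(Q,Z)$ by
\[
\big(Q+Y^\dagger Z,\ (I-YY^\dagger)Z\big).
\]
This preserves $W=YQ+Z$, does not increase $\|Z\|_\Lambda$, and makes $Y^\top Z=0$.

Stop if $\|Z\|_\Lambda$ exceeds $\delta^7$. We claim that until then,
\begin{equation}\label{eq:protected}
\smin(Y)\ge3\theta,\qquad \|Q-Q_0\|_\Lambda\le\delta^5.
\end{equation}
Suppose that \eqref{eq:protected} has held so far. Then $\|Y\|\lesssim\delta$, and by \eqref{eq:filter},
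\[
|Y^\top v|\le2\big(|W^\top v|+\|Z\|\big)\le4\delta^{5/4}.
\]
So an epoch changes $Y$ by $\lesssim\delta^{5/4}$, and a replacement changes $Q$ by $\lesssim\delta^6$ in $\Lambda$-norm. Summing over $J\lesssim1$ epochs proves the claim.

Every column $\phi$ of $Z\Lambda$ is orthogonal to the columns of $Y$. Hence $|W^\top\phi|=|Z^\top\phi|\le\delta^7|\phi|$, and \eqref{eq:second} gives $\bE[(v^\top\phi)^2]\ge|\phi|^2/(2N)$. Also $(I-vv^\top)^2\preceq I-vv^\top$. Let $\rho_j$ now be the $L^2$ norm of $\|Z\|_\Lambda$ after $j$ epochs, restricted to the event that we did not stop earlier. Then
\[
\rho_{j+1}\le\Big(1-\frac1{5N}\Big)\rho_j+M\kappa,\qquad\text{so}\qquad \rho_j\le\delta^8e^{-j/(5N)}+5NM\kappa.
\]
The probability of stopping is thus $\lesssim\delta^2$. Moreover $e^{-J/(5N)}\le\Gamma^{-M/5}\le\kappa$, so $\rho_J\lesssim\kappa$. Hence $\|Z\|_\Lambda\le\kappa\delta^{-1/2}$ at the end, except with probability $\lesssim\delta$.

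Let $U'$ be the row space of the final $Q$. By \eqref{eq:protected}, orthonormalizing the rows of $Q$ changes $\smin(Y)$ by a factor of at most $2$. So $W$ carries $U'$. Any $u=Q_0^\top\phi\in U+\calG$ is within $\Lambda$-distance $\delta^5|u|$ of $Q^\top\phi\in U'$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We work on the event that Propositions~\ref{prop:stage} and~\ref{prop:probe} succeed in all stages, together with the two events introduced below. The total failure probability, including the modification of the process, is at most $CR\mu+2M^{-2}\le1/M$.

Let $U$ denote the subspace currently carried by $W$. Applying Proposition~\ref{prop:stage} repeatedly shows that
\begin{equation}\label{eq:memory}
\text{every $u$ in an earlier probe space is within $\Lambda$-distance $\delta^4|u|$ of $U$.}
\end{equation}

\medskip
\paragraph{\textbf{Step 1: initial overlap when $k\ge2$}}
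At the first probe all $w_i$ vanish. So the first probe space contains the $m/2$ independent $\calN(0,I_d/d)$ vectors $(\chi_i-\chi_{i'})/\sqrt2$ obtained by pairing the indices in $I$. Let $X'$ have these rows. By Chebyshev's inequality, with probability at least $1-C\mu$ we have $\|X'\|\le2$, and $|X'e|^2\ge m/(4d)$ for all unit $e\in V$.

For each such $e$, the first probe space then contains a unit vector $u$ with $u^\top e\ge d^{-1/2}$. Since $\omega_0=1/d$, \eqref{eq:memory} shows that after the first stage,
\begin{equation}\label{eq:overlap}
|P_Ue|^2\ge\omega_0/4\qquad\text{for all unit }e\in V.
\end{equation}

\medskip
\paragraph{\textbf{Step 2: the potential}}
In each stage after the first we may select one vector $g\in V$. It will satisfy $|g|\le1$ and lie within $\Lambda$-distance $\delta/2$ of the probe space of that stage. By \eqref{eq:memory}, it is then within $\Lambda$-distance $\delta$ of every later $U$. Let
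\[
\Pi=\omega_0I_V+\sum gg^\top,
\]
where the sum is over the vectors selected so far. Let $e_1,\dots,e_p$ be an orthonormal eigenbasis of $\Pi$, with eigenvalues $\omega_1,\dots,\omega_p$. We claim that:
\begin{itemize}
\item[(a)] If $\omega_i\ge\lambda$, there is $u_i\in U$ with $|u_i-e_i|\le\delta^{1/2}$.
\item[(b)] If $\omega_i<\lambda$ and $k\ge2$, there is $u_i\in U$ with $P_Vu_i=e_i$ and $|u_i|\lesssim\omega_i^{-1/2}$.
\end{itemize}

For (a), write $e_i=\sum g\,(g^\top e_i)/(\omega_i-\omega_0)$. The absolute values of the coefficients sum to at most $2R/\lambda\lesssim1$.

For (b), take a selected $g$ and a vector $u\in U$ within $\Lambda$-distance $\delta$ of it. Then $|u|\le2$, and for unit $e\in V$,
\[
|g^\top e|\le|u^\top e|+\delta\sqrt{\omega_0}\le2|P_Ue|+\sqrt{\omega_0}.
\]
With \eqref{eq:overlap}, this gives $\Pi\preceq CR\,\Omega$, where $\Omega=P_VP_UP_V$ is viewed as an operator on $V$. Take $u_i=P_U\Omega^{-1}e_i$. Then $P_Vu_i=e_i$ and $|u_i|^2=e_i^\top\Omega^{-1}e_i\le CR/\omega_i$.

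\medskip
\paragraph{\textbf{Step 3: progress}}
At the start of a stage after the first, let $S=\mathrm{span}\{e_i:\omega_i<\lambda\}$. If $\fd_k(S)\le1/M$, we select no further vectors.

Otherwise, expand $h^*$ in orthonormal Hermite polynomials in the basis $(e_i)$. There are at most $(M+1)^n$ terms. So some multi-index $\bfj$ has a coefficient of modulus at least $2M^{-n-1}$, and has degree between $1$ and $k$ in the coordinates of $S$. Among the coordinates of $S$ that occur in $\bfj$, let $i$ have the smallest $\omega_i$. Remove one copy of $i$ from $\bfj$, and list the remaining coordinates with multiplicity as $i_1,\dots,i_l$. At most $k-1$ of them belong to $S$, and none do if $k=1$. So (a) and (b) provide vectors $u_{i_1},\dots,u_{i_l}\in U$ with
\[
\prod_j|u_{i_j}|\lesssim\omega_i^{-(k-1)/2}.
\]

Let $T=\bE[\partial_{u_{i_1}}\cdots\partial_{u_{i_l}}\nabla f^*]\in V$. This is a multilinear function of the vectors $P_Vu_{i_j}$, with norm at most $C$. Each $P_Vu_{i_j}$ is within $\delta^{1/2}$ of $e_{i_j}$. Also $\bE[\partial^{\bfj}h^*]$ is $\sqrt{\bfj!}$ times the Hermite coefficient. Hence $|T|\le M$ and $|e_i^\top T|\ge M^{-n-1}$. We select
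\[
g=\frac{\sqrt{\omega_i}}{e_i^\top T}\,T.
\]
Then $|g|\le\sqrt\lambda\,M^{n+2}=1$. Since $\omega_0\le\omega_i\le1$, Proposition~\ref{prop:probe} shows that the $\Lambda$-distance from $g$ to the probe space is
\[
\lesssim\nu\delta^{-n}\,\omega_i^{1-k/2}\le\nu\delta^{-n}D=\delta^2.
\]
So $g$ is admissible. Moreover $g^\top\Pi^{-1}g\ge(e_i^\top g)^2/\omega_i=1$, so adding $gg^\top$ at least doubles $\det\Pi$.

We always have $\omega_0^p\le\det\Pi\le(1+R)^p$. The number of selections is therefore at most
\[
p\log_2\frac{1+R}{\omega_0}\le CM^2<R-1.
\]
So the selection ends, with a subspace $S$ such that $\fd_k(S)\le1/M$. Statement (a) holds for the final $U$.

\medskip
\paragraph{\textbf{Step 4: fitting the second layer}}
The function $\bar h=\bE[h^*\mid z_S^\perp]$ is a polynomial in the variables $e_i^\top x$ with $\omega_i\ge\lambda$, and its coefficients are $\lesssim1$. Let $\tilde h$ be obtained by replacing each $e_i$ with the vector $u_i$ from (a). Then $\|\tilde h-\bar h\|_{L^2}\lesssim\delta^{1/2}$.

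Before the last mixing phase, $\dim U=q$. Write $YQ=FH$, where $F\in\bR^{N\times q}$ has orthonormal columns. After that phase, by \eqref{eq:mixed}, $w_i=H^\top\zeta_i+O(\kappa/\delta)$, where the $\zeta_i$ are the rows of $\tilde OF$. Since $\smin(Y)\ge\theta$, we can write
\[
\tilde h(x)=\sum_{l=0}^n\big\langle T_l,(Hx)^{\otimes l}\big\rangle
\]
with symmetric tensors satisfying $\|T_l\|_F\lesssim\delta^{-l}$. By Lemma~\ref{lem:mix}, with probability at least $1-\mu$ there is $a^*\in\bR^N$ such that
\[
|a^*|\lesssim\delta^{-n},\qquad \frac{\sigma^{(l)}(0)}{l!}\sum_ia_i^*\zeta_i^{\otimes l}=T_l\quad\text{for }1\le l\le n.
\]
Put $b^*=T_0$. By Taylor's formula, the network with second layer $(a^*,b^*)$ differs from $\tilde h$ in $L^2$ by $\lesssim\delta^{-n}(s^{n+1}+\kappa/\delta)\lesssim\delta$. Its loss is therefore at most $\calE_S+\delta^{1/3}$.

With $W$ fixed, the loss is a convex quadratic function of $(a,b)$ whose Hessian is at most $2I$. Let $t_*=\delta^{-2n-4}$. After $t_*$ steps of population gradient descent from $0$ with rate $1/2$, the loss is at most
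\[
\calE_S+\delta^{1/3}+\frac{|a^*|^2+|b^*|^2}{t_*}\le\calE_S+2\delta^{1/3}.
\]
Each population step is a nonexpansive affine map. By \eqref{eq:noise}, the mini-batch iterates therefore have norm at most $Ct_*$, and stay within $C\kappa t_*^2\le\delta$ of the population iterates. We conclude that
\[
\calE\le\calE_S+1/M\le\calE_k^*(1/M)+1/M.
\]
This completes the proof. \qed

\section{Further Discussion of the Margin}\label{sec:example}

The next proposition gives long staircases with a polynomial margin. It places no condition on the components of degree three and higher.

\begin{proposition}\label{prop:margin}
Let the Hermite components of $h^*$ of degrees one and two be $\ell^\top z$ and $\frac12(z^\top Az-\mathrm{tr}A)$. Suppose that the eigenvalues of $A$ are separated by at least $\rho>0$, and that $|\ell^\top e|\ge\ell_0>0$ for every unit eigenvector $e$ of $A$. Then
\[
\gamma_1\ge\min\Big\{\frac{\ell_0}2,\ \frac{\rho\,\ell_0^2}{2|\ell|^2}\Big\}.
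\]
\end{proposition}

\begin{proof}
Let $S\ne\{0\}$ and $\fd=\fd_1(S)$. Keeping only the degrees one and two gives
\[
\fd^2\ge|P_S\ell|^2+\|P_SA(I-P_S)\|_F^2.
\]
Hence $\|P_SA-AP_S\|_F\le\sqrt2\,\fd$. In the eigenbasis of $A$, the off-diagonal part of $P_S$ then has norm at most $\sqrt2\,\fd/\rho$. The diagonal entries of $P_S$ are nonnegative and sum to at least $1$. So
\[
\fd^2\ge\ell^\top P_S\ell\ge\ell_0^2-\sqrt2\,|\ell|^2\fd/\rho.
\]
This fails if $\fd$ is below both stated bounds.
\end{proof}

Consider the chain
\[
h^*(z)=\frac1{3\sqrt p}\big(z_1+z_1z_2+\dots+z_{p-1}z_p\big).
\]
Here $A$ is a multiple of the adjacency matrix of a path. Its explicit spectrum gives $\rho\ge p^{-5/2}/C$ and $\ell_0^2/|\ell|^2\ge p^{-3}/C$. So $\gamma_1\ge p^{-11/2}/C$, and Algorithm~\ref{alg} learns the chain from $d\cdot\mathrm{poly}(p/\epsilon)$ samples.

Compare this with Algorithm 1 of \cite{CG}, whose first phase has a bounded length $T$. Let $\varphi_j(t)$ be the largest value of $|w^\top e_i|$ over all neurons $w$ and all $i\ge j$, where the $e_i$ are now the coordinate vectors of $V$. Gaussian integration by parts, as in \eqref{eq:stein}, gives $\varphi_1(t)\le Ct$ and $\varphi_j(t)\le C\int_0^t\varphi_{j-1}(t')\,dt'$. Thus $\varphi_p(T)\le(CT)^p/p!$, and averaging preserves these bounds.

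After time $t$ in the second phase, energy dissipation bounds the second moment of $a$ by $t$. So the coefficient of $z_{p-1}z_p$ in the network is at most $2\sqrt t\,(CT)^{p+1}/p!$, while in the target it is $1/(3\sqrt p)$. The loss therefore stays above $1/(72p)$ for a time $p^{\Omega(p)}$.

\end{document}
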